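# The Worst-Case Trade-off between Edges and Accuracy for Bayesian Networks under Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Bayesian network (BN) creates dependences among the $n$ remaining variables. Xie, Guo and Sun (2025) represent them exactly by adding a minimal set of edges to the original directed acyclic graph (DAG). We ask how many edges can be saved if some error is tolerated and any DAG on the remaining variables may be used. When the conditioning event has probability $p$, keeping a fraction $\gamma$ of the added edges, and at most $n$ more, gives Kullback–Leibler error at most $(1-\gamma)\log(1/p)$. We prove that this is optimal in the worst case when $p=1/q$ for an integer $q\ge2$. For every $\varepsilon>0$ we construct arbitrarily large discrete BNs, with one conditioning vertex and with in-degrees and state spaces bounded in terms of $\varepsilon$ and $q$, for which every DAG containing a fraction $\gamma$ of all possible edges has error at least $(1-\gamma-\varepsilon)\log q$. Thus, even after conditioning on a fair coin, a network with $o(n^2)$ edges may do almost no better than ignoring the selection. This last conclusion also holds in Hellinger distance, and for BNs with two parents per vertex and larger, but still bounded, state spaces.

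**Keywords:** Bayesian network, conditioning, minimal $\mathcal I$-map, selection bias, lower bound

## 1. Introduction

A Bayesian network on a DAG $\vec G=(V,\vec E)$ describes the distributions of the form

$$P(x_V)=\prod_{v\in V}P(x_v\mid x_{\mathbf{pa}_{\vec G}(v)}).\tag{1}$$

Suppose that only cases with $X_C=x_C$ are retained, and put $R=V\setminus C$ and $n=|R|$. The conditional distribution of $X_R$ need not factorize according to the induced subgraph $\vec G_R$. Xie et al. (2025) repair this by adding a *minimal filling edge set* to $\vec G_R$. Their reverse order search (ROS) algorithm finds that set for a given topological order, and the result is a DAG minimal $\mathcal I$-map of the conditional model.

**Motivations.** The repaired graph may be dense even when $\vec G$ is sparse. There are two natural ways to try to improve it. One can abandon the causal edges and the causal order, and one can leave out edges that carry little dependence.

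The second looks especially promising when selection is mild. If the retained cases have probability $p$, then the Kullback–Leibler (KL) error of ignoring all the new dependence is at most $\log(1/p)$, however large the network is. Most added edges must therefore matter very little, and one might hope that a few well-chosen edges remove most of the error. We determine how much these two relaxations can achieve together in the worst case.

**Illustrative Example.** A lower bound on the size of one parent set would not answer the question. If $n$ fair bits are conditioned to have even parity, some vertex needs $n-1$ parents, but $n-1$ edges suffice in total. The next example spreads the dependence over all pairs.

**Example 1** *Mark two of $n$ variables at random, give each a uniform secret in $\mathbb Z_q$, and retain the case if the secrets sum to zero. In any sampling order, the later marked variable can be drawn correctly only if it sees the earlier one. A DAG with a fraction $\gamma$ of all possible edges joins the marked pair with probability $\gamma$.*

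In Example 1 the conditioning vertex has $n$ parents. The difficulty is to get the same behaviour from a sparse network. Such a network must add up the secrets in stages, and its partial sums belong to $R$. An approximating DAG may then sample them first and use them as parents. We prevent this by hiding the partial sums behind random masks that cancel only in the total.

**Our Contributions.**

- In Section 3 we show that a fraction $\gamma$ of the filling edges, and at most $n$ more, reduce the error bound to $(1-\gamma)\log(1/p)$.
- In Section 4 we prove a matching lower bound for $p=1/q$, valid for all DAGs on $R$ and all local conditional distributions (Theorem 7). The worst-case error at edge density $\gamma>0$ tends to exactly $(1-\gamma)\log q$ as first $n$ and then the in-degree bound grow (Corollary 8). We also give a network with two parents per vertex in which keeping the causal edges costs quadratically many edges, although linearly many suffice otherwise.
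- In Section 5 we derive versions of the lower bound for networks with two parents per vertex, for positive faithful distributions, and for mixtures of networks.

**Related Works.** Exact representations of conditioned BNs were studied by Druzdzel and Díez (2003) and Xie et al. (2025), and exact inversions of BNs by Webb et al. (2018). Their size is a question about fill-in, which is quadratic for some sparse graphs (Lipton et al., 1979). Such graph-theoretic bounds do not measure the error caused by omitting edges.

For approximation, Choi et al. (2005) bound the error of deleting edges from above, and Biswal et al. (2026) study the choice of order in autoregressive Ising models. Srebro (2001) and Leland and Choi (2025) prove hardness results for approximation by bounded-treewidth networks and by tractable circuits. Sparse DAGs can have large treewidth and are not covered by those results. We know of no earlier lower bound on the number of edges needed to approximate a sparse BN conditioned on an event of constant probability.

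Two ingredients of our construction are classical. Masks that cancel along the edges of a graph appear in Tseitin's parity formulas, which Urquhart (1987) placed on expanders, and in the protocol of Chaum (1988). The hitting property of expander walks goes back to Ajtai et al. (1987).

**A Remark on the Prerequisite.** As in Xie et al. (2025), the original BN is known and the new DAG has vertex set $R$. Our lower bounds use no computational assumptions.

Section 2 fixes notation, Sections 3–5 state the results, and Section 6 discusses their limits. The appendices contain a symbol list and all proofs.

## 2. Review of Conditional Models and Their Approximation

All state spaces are finite. We write $\mathcal P(\vec G)$ for the set of all distributions satisfying (1). The *in-degree* of a DAG is the size of its largest parent set. For a fixed value $x_C$, the *retention rate* is $p=P(X_C=x_C)>0$, and $P^C$ denotes $P(X_R\mid X_C=x_C)$.

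For a topological order $\alpha$ of $\vec G$, let $F^\alpha$ be the minimal filling edge set and let $\vec G_R^\alpha=\vec G_R+F^\alpha$. We use two facts about it: $\alpha$ is a topological order of $\vec G_R^\alpha$, and $P^C\in\mathcal P(\vec G_R^\alpha)$ for every $P\in\mathcal P(\vec G)$ (Xie et al., 2025, Theorem 19(a)).

**Definition 1 (Error and density)** *For a distribution $\mu$ of $X_R$ and a DAG $\vec H$ on $R$ with edge set $\vec E(\vec H)$, let*

$$\operatorname{err}(\mu,\vec H)=\min_{Q\in\mathcal P(\vec H)}D(\mu\,\|\,Q),\qquad \operatorname{dens}(\vec H)=|\vec E(\vec H)|\Big/\binom n2,$$

*where $D$ is the KL divergence.*

The minimum is attained by $Q(x)=\prod_v\mu(x_v\mid x_{\mathbf{pa}_{\vec H}(v)})$, which is the large-sample limit of fitting $\vec H$ to selected data (Koller and Friedman, 2009). Hence, with $\operatorname{Ent}$ denoting entropy under $\mu$,

$$\operatorname{err}(\mu,\vec H)=\sum_{v\in R}\operatorname{Ent}(X_v\mid X_{\mathbf{pa}_{\vec H}(v)})-\operatorname{Ent}(X_R).\tag{2}$$

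We also use the Hellinger affinity $\operatorname{aff}(\mu,Q)=\sum_x\sqrt{\mu(x)Q(x)}$. The total variation distance between $\mu$ and $Q$ is at least $1-\operatorname{aff}(\mu,Q)$.

## 3. Keeping Part of the Minimal Filling Edge Set

The simplest approximation keeps the original tables of the vertices in $R$, with $x_C$ substituted:

$$Q_0(x_R)=\prod_{v\in R}P(x_v\mid x_{\mathbf{pa}_{\vec G}(v)}).$$

It belongs to $\mathcal P(\vec G_R)$. If the vertices of $C$ have no children, then $Q_0$ is the distribution of $X_R$ before selection. We can interpolate between $Q_0$ and the minimal $\mathcal I$-map by repairing only some of the vertices.

**Proposition 2 (Partial filling)** *Let $P\in\mathcal P(\vec G)$ have retention rate $p$, and let $\alpha$ be a topological order of $\vec G$. Then*

*(a) $D(P^C\|Q_0)\le\log(1/p)$ and $\operatorname{aff}(P^C,Q_0)^2\ge p$;*

*(b) for every $\gamma\in[0,1]$ there is $F\subseteq F^\alpha$ with $|F|\le\gamma|F^\alpha|+n$ and*

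$$\operatorname{err}(P^C,\vec G_R+F)\le(1-\gamma)\log(1/p).$$

The DAG in (b) keeps every causal edge of $\vec G_R$. We show next that, in the worst case, no other DAG does better.

## 4. Lower Bounds for Approximate $\mathcal I$-maps

From now on $q\ge2$ is an integer and $C=\{c\}$, where $X_c$ is binary. We condition on $X_c=1$.

### 4.1 An Example for the Main Idea

We first treat DAGs that keep the causal edges. No masks are needed here, because the causal order puts the partial sums last.

**Example 2** *Let $n=4\ell$, and let $\vec G$ consist of the path*

$$u_1\to\cdots\to u_{2\ell}\to b_{2\ell}\to\cdots\to b_1\to c$$

*together with the edges $u_i\to b_i$. Choose $\sigma$ uniformly from $\{\ell+1,\dots,2\ell\}$. Let $X_{u_i}=(f_i,\xi_i)$, where $f_i=\mathbf 1[i\ge\sigma]$, and the $\xi_i$ are independent and uniform on $\mathbb Z_q$ for $i\le\sigma$ and zero for $i>\sigma$. These pairs form a Markov chain. Put $X_{b_i}=\sum_{j\ge i}\xi_j$ and $X_c=\mathbf 1[X_{b_1}=0]$. The resulting distribution $P$ lies in $\mathcal P(\vec G)$ and has retention rate $1/q$.*

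**Proposition 3** *In Example 2,*

*(a) some DAG on $R$ of in-degree two is an $\mathcal I$-map of the whole conditional model of $\vec G$;*

*(b) every DAG $\vec H\supseteq\vec G_R$ on $R$ satisfies $\operatorname{err}(P^C,\vec H)\ge\big(1-16|\vec E(\vec H)|/n^2\big)\log q$.*

In particular, ROS returns a graph with at least $n^2/16$ edges on this input of in-degree two. The in-degree in the running-time bound of Xie et al. (2025, Proposition 29) must therefore be read, as in its proof, as that of the filled graph.

### 4.2 Pivot Vertices

In Examples 1 and 2, the selection determines one secret from the earlier ones, and the position of that secret is random. We call this position the *pivot*. The next lemma shows that a network pays $\log q$ whenever the parents of the pivot cannot predict its secret.

**Lemma 4 (Pivot lemma)** *Let $\vec H$ be a DAG on $R$ with topological order $\prec$, and let $U\subseteq R$. Suppose that $X_v=(Y_v,\xi_v,Z_v)$ with $\xi_v\in\mathbb Z_q$ for $v\in U$. Let $\tau$ map configurations to $U\cup\{\infty\}$ in such a way that the event $\{\tau=v\}$ depends only on $Y_v$ and $(X_u)_{u\prec v}$. Let $\mu$ be a distribution and $A$ an event such that*

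*(i) on the support of $\mu$, we have $\tau\ne\infty$ and $\sum_{v\in U,\,v\preceq\tau}\xi_v=0$;*

*(ii) for every $v$, conditionally on $A\cap\{\tau=v\}$, the secret $\xi_v$ is uniform and independent of $(Y_v,X_{\mathbf{pa}_{\vec H}(v)})$ under $\mu$.*

*Then every $Q\in\mathcal P(\vec H)$ satisfies*

$$D(\mu\|Q)\ge\mu(A)\log q,\qquad \operatorname{aff}(\mu,Q)^2\le 1/q+\mu(A^c).$$

### 4.3 Masking the Partial Sums

Fix an integer $\Delta$ for which there are arbitrarily large $\Delta$-regular graphs whose nontrivial adjacency eigenvalues are at most $\Delta/12$ in absolute value (see Hoory et al., 2006). Take such a graph on $[m]=\{1,\dots,m\}$, and call its vertices *stations*.

For an integer $h\ge1$, let $U$ be the set of its $N=m\Delta^h$ walks with $h$ steps, and let $s(e)$ be the first station of the walk $e$. Each station is visited by at most $(h+1)\Delta^h$ walks. The following lemma is the only use we make of expansion.

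**Lemma 5** *Let $\rho=(3/4)^h$. For any family of disjoint sets of stations, each of size at most $m/2$, at most $2\rho N$ walks lie entirely inside some member of the family.*

We now form a directed multigraph $\Gamma$ on $[m]$. Each walk $e\in U$ *owns* a private copy of each of its $h$ steps. For $1\le j<m$, a new symbol $t_j$ owns one further edge $j\to j+1$. If $a$ assigns an element of $\mathbb Z_q$ to each edge of $\Gamma$, let $(\partial a)(j)$ be the outflow minus the inflow at $j$. The *balance equation* at station $j$ is

$$(\partial a)(j)=\sum_{e\in U:\ s(e)=j}\xi_e.\tag{3}$$

**Definition 6 (Masked network)** *Let $R=U\cup\{t_1,\dots,t_{m-1}\}$, and fix an enumeration of $U$. The variables are generated as follows.*

1. *Choose a uniformly random two-element set $M\subseteq U$ of marked walks. The label $Y_e$ records whether $e\in M$, and how many marked walks precede $e$ in the enumeration.*
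2. *Draw independent uniform secrets $\xi_e\in\mathbb Z_q$ for $e\in M$, and set $\xi_e=0$ otherwise.*
3. *Give every edge owned by a walk an independent uniform value in $\mathbb Z_q$, called its mask. Let $Z_e$ list the $h$ masks of $e$, and put $X_e=(Y_e,\xi_e,Z_e)$.*
4. *For $j=1,\dots,m-1$, let $X_{t_j}$ be the unique value on the edge owned by $t_j$ for which (3) holds at $j$.*
5. *Let $X_c=1$ if (3) holds at $m$, and $X_c=0$ otherwise.*

This defines a sparse BN. The labels form a Markov chain along the enumeration, so the only parent of a walk is its predecessor. The parents of $t_j$ are the walks that visit $j$ and, if $j>1$, the vertex $t_{j-1}$. The vertex $c$ plays the role of $t_m$.

Since $\sum_j(\partial a)(j)=0$, we have $X_c=1$ exactly when the two secrets sum to zero. The retention rate is therefore $1/q$.

### 4.4 The Trade-off between Edges and Error

**Theorem 7 (Lower bound)** *Let $0<\varepsilon<1$, let $h$ be the least integer with $13(3/4)^h\le\varepsilon$, and put $d=(h+1)\Delta^h+1$. For every integer $q\ge2$ and arbitrarily large $n$, there is a BN with $|R|=n$, one conditioning vertex, retention rate $1/q$, in-degree at most $d$ and at most $6q^{h+1}$ states per variable, with the following property. For every DAG $\vec H$ on $R$ and every $Q\in\mathcal P(\vec H)$,*

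$$D(P^C\|Q)\ge\big(1-\operatorname{dens}(\vec H)-\varepsilon\big)\log q,\tag{4}$$

$$\operatorname{aff}(P^C,Q)^2\le1/q+\operatorname{dens}(\vec H)+\varepsilon.\tag{5}$$

The bound $d$ is polynomial in $1/\varepsilon$ and does not depend on $q$. The theorem puts no restriction on the order of $\vec H$, on its individual parent sets, or on the form of its local conditional distributions.

For $q=2$, the original DAG has error at most one bit. By (4), halving that bound takes almost half of all possible edges, and an exact $\mathcal I$-map has density at least $1-\varepsilon$. At density $o(1)$, both (4) and (5) agree up to $\varepsilon$ with the guarantees for $Q_0$ in Proposition 2(a).

To state the trade-off exactly, fix $q$ and define

$$\Phi_d(\gamma)=\limsup_{n\to\infty}\ \sup\ \min_{\operatorname{dens}(\vec H)\le\gamma}\operatorname{err}(P^C,\vec H).$$

The supremum is over all discrete BNs of in-degree at most $d$, and all conditioning events, with $|R|=n$ and retention rate $1/q$.

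**Corollary 8 (Worst-case error)** *For $0<\gamma\le1$, we have $\Phi_d(\gamma)\le(1-\gamma)\log q$ for every $d$, and*

$$\lim_{d\to\infty}\Phi_d(\gamma)=(1-\gamma)\log q.$$

*Both statements remain true if $\vec H$ must satisfy $\vec G_R\subseteq\vec H\subseteq\vec G_R^\alpha$ for a prescribed topological order $\alpha$.*

Changing the order can thus be decisive for a particular network, as in Proposition 3, but it does not change this worst-case limit.

## 5. Other Forms of the Lower Bound

The quadratic threshold persists when every vertex has at most two parents, at the price of larger state spaces.

**Corollary 9 (Two parents)** *For every $0<\varepsilon<1$ there is $\delta>0$ such that, for every integer $q\ge2$, there are arbitrarily large BNs of in-degree two with the following properties. They have one conditioning vertex, retention rate $1/q$, and state spaces bounded in terms of $\varepsilon$ and $q$. Whenever $\operatorname{dens}(\vec H)\le\delta$ and $Q\in\mathcal P(\vec H)$,*

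$$D(P^C\|Q)\ge(1-\varepsilon)\log q,\qquad\operatorname{aff}(P^C,Q)^2\le1/q+\varepsilon.$$

The deterministic tables in Definition 6 are not essential. The lower bound also limits what can be gained by averaging networks, for instance those built from several topological orders.

**Corollary 10** *Consider any of the networks in Theorem 7.*

*(a) With $2\varepsilon$ in place of $\varepsilon$, the bounds (4) and (5) hold for all tables in a neighbourhood of the given ones. In particular, they hold for strictly positive distributions that are faithful to $\vec G$ and have retention rate arbitrarily close to $1/q$.*

*(b) If $Q$ is a m\-ixture of $K$ BNs on $R$, whose DAGs may differ but have density at most $\gamma$, then $\operatorname{aff}(P^C,Q)^2\le K(1/q+\gamma+\varepsilon)$.*

## 6. Discussion and Future Work

Corollary 8 shows how far the edge count of a minimal $\mathcal I$-map can be improved by approximation. In the worst case, the fraction of the error bound that can be removed equals the fraction of possible edges used. A subgraph of the ROS output attains this while keeping all causal edges.

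The restriction to the vertex set $R$ is necessary. With auxiliary variables, one can run $k$ independent copies of the network and output the first retained copy. For one conditioning vertex this uses $O(k(n+|\vec E|))$ edges and has total variation error at most $(1-p)^k$.

Three questions remain open.

- We obtain the exact curve only for retention rates $1/q$ and in the limit of large in-degree. At in-degree two we obtain the quadratic threshold, but not the curve.
- Our construction stores a secret and its masks in one variable, so it does not cover binary networks.
- The neighbourhood in Corollary 10(a) depends on $n$. We do not know whether quadratically many edges can be needed when every table entry is bounded below by a constant.

## Appendix A. Symbol List

| Symbol | Meaning |
|---|---|
| $R$, $n$ | the remaining vertices and their number |
| $p$, $P^C$ | the retention rate and the conditional distribution |
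| $F^\alpha$, $\vec G_R^\alpha$ | the minimal filling edge set and the minimal $\mathcal I$-map |
| $\operatorname{err}$, $\operatorname{dens}$, $\operatorname{aff}$ | best KL error, edge density, Hellinger affinity |
| $m$, $U$, $N$ | the number of stations, the set of walks, and its size |
| $M$, $\tau$ | the marked pair and the pivot |
| $Y_e$, $\xi_e$, $Z_e$ | the label, secret and masks of a walk |

## Appendix B. Proof of Claims in Section 3

### B.1 Proof of Proposition 2

**Proof.** By (1),

$$P^C(x_R)=\frac1p\,Q_0(x_R)\prod_{v\in C}P(x_v\mid x_{\mathbf{pa}_{\vec G}(v)})\le\frac1p\,Q_0(x_R).$$

Both parts of (a) follow.

For (b), use the factorization of $P^C$ according to $\vec G_R^\alpha$ to write $D(P^C\|Q_0)=\sum_{v\in R}k_v$, where

$$k_v=\mathbb E_{P^C}\log\frac{P^C(X_v\mid X_{\mathbf{pa}_{\vec G^\alpha_R}(v)})}{P(X_v\mid X_{\mathbf{pa}_{\vec G}(v)})}$$

and $X_C=x_C$. Each $k_v$ is a conditional KL divergence, so $k_v\ge0$.

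For $I\subseteq R$, form $Q_I$ by using the table in the numerator at each $v\in I$ and the table in the denominator elsewhere. Then $D(P^C\|Q_I)=\sum_{v\notin I}k_v$. Moreover, $Q_I$ factorizes according to $\vec G_R+F$, where $F$ consists of the filling edges that point into $I$.

Let $r_v<n$ be the number of filling edges pointing into $v$. Put every vertex with $r_v=0$ in $I$. Then add the other vertices in decreasing order of $k_v/r_v$, stopping as soon as $\sum_{v\in I}r_v\ge\gamma|F^\alpha|$. This gives $|F|\le\gamma|F^\alpha|+n$.

A nonempty initial segment of this order has a ratio $\sum k_v/\sum r_v$ at least as large as that of the whole list. Hence $\sum_{v\in I}k_v\ge\gamma\sum_{v\in R}k_v$, and (b) follows from (a). ■

## Appendix C. Proofs of Claims in Section 4

We prove Lemma 4 first, since both lower bounds use it.

### C.1 Proof of Lemma 4

**Proof.** Sample from $Q$ in the order $\prec$. At a vertex $v\in U$, draw $Y_v$, then $\xi_v$, then $Z_v$. Let $g_v(\xi_v\mid y_v,x_{\mathbf{pa}_{\vec H}(v)})$ be the kernel used for $\xi_v$. Kernels at configurations of probability zero may be chosen arbitrarily.

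Modify this procedure in one place. When $\tau=v$, set

$$\xi_v=-\sum_{u\in U,\ u\prec v}\xi_u$$

instead of drawing it. Whether $\tau=v$ is known at that moment, so the modified procedure defines a probability distribution $\widetilde Q$. By (i), every $x$ in the support of $\mu$ satisfies

$$Q(x)=g(x)\widetilde Q(x),\qquad\text{where } g(x)=g_\tau(\xi_\tau\mid y_\tau,x_{\mathbf{pa}_{\vec H}(\tau)})\in[0,1].$$

Both claims are trivial if $\mu(A)=0$, so assume $\mu(A)>0$. Each $g_v$ sums to one over its first argument. Thus (ii) gives $\mathbb E_\mu[g\mid A]=1/q$.

If $D(\mu\|Q)$ is infinite, the first claim holds. Otherwise, Jensen's inequality gives

$$D(\mu\|Q)=D(\mu\|\widetilde Q)+\mathbb E_\mu\log(1/g)\ge\mu(A)\,\mathbb E_\mu[\log(1/g)\mid A]\ge\mu(A)\log q.$$

For the second claim, sum over the support of $\mu$ and apply the Cauchy–Schwarz inequality:

$$\operatorname{aff}(\mu,Q)^2=\Big(\sum_x\sqrt{\mu(x)g(x)}\sqrt{\widetilde Q(x)}\Big)^2\le\mathbb E_\mu\, g\le\frac1q+\mu(A^c).\qquad■$$

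### C.2 Proof of Proposition 3

**Proof.** For (a), list $R$ as $b_1,u_1,b_2,u_2,\dots,b_{2\ell},u_{2\ell}$. With $X_c$ fixed, every factor of (1) involves only vertices among three consecutive ones in this list. Every conditional distribution is therefore a second-order Markov chain in this order.

For (b), note that $\vec G_R$ has a directed path through all its vertices. So $\vec H$ has the same unique topological order, and no $b_j$ is a parent of any $u_i$.

Apply Lemma 4 to $\mu=P^C$, with $U=\{u_1,\dots,u_{2\ell}\}$, $Y_{u_i}=f_i$ and $Z_{u_i}$ constant. Let $\tau$ be the first $u_i$ with $f_i=1$, or $\infty$ if there is none. Condition (i) holds. Under $\mu$, the index $\sigma$ is still uniform. Given $\sigma$, the vector $(\xi_1,\dots,\xi_\sigma)$ is uniform among the vectors with sum zero.

Call an index $i>\ell$ *full* if all of $u_1,\dots,u_{i-1}$ are parents of $u_i$ in $\vec H$. At most $|\vec E(\vec H)|/\ell$ indices are full. Let $A$ be the event that $\sigma$ is not full, so that

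$$\mu(A^c)\le|\vec E(\vec H)|/\ell^2=16|\vec E(\vec H)|/n^2.$$

Suppose that $\sigma=i$ is not full, and choose $j<i$ such that $u_j$ is not a parent of $u_i$. Add $1$ to $\xi_i$, subtract $1$ from $\xi_j$, and recompute the partial sums. This map preserves $\mu(\cdot\mid\sigma=i)$ and fixes $f_i$ and all parents of $u_i$. Condition (ii) follows, and Lemma 4 gives (b). ■

### C.3 Proof of Lemma 5

**Proof.** We use the following result (Hoory et al., 2006, Theorem 3.6). Suppose that the nontrivial eigenvalues of a $\Delta$-regular graph are at most $\lambda\Delta$ in absolute value. Then a uniformly random walk with $h$ steps stays inside a given set of density $\beta$ with probability at most $(\beta+\lambda)^h$. With $\lambda=1/12$, a set of at most $2m/3$ stations therefore contains at most $\rho N$ walks.

Complete the given family to a partition of $[m]$ by adding singletons. Some union $B$ of blocks has size between $m/3$ and $2m/3$. Indeed, if a block has size at least $m/3$, take that block. Otherwise, add blocks until their total size first reaches $m/3$.

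Every walk that lies inside a block lies inside $B$ or inside its complement. Each of these two sets contains at most $\rho N$ walks. ■

### C.4 Proof of Theorem 7

**Proof.** Take the masked network of Definition 6, so that $n=N+m-1$. Its in-degree and retention rate were checked in Section 4.3. A label has at most six values, which gives the bound on the state spaces.

Write $\mu=P^C$. The probability of retention is $1/q$ for every value of $M$, so $M$ is uniform under $\mu$. Given $M$, the labels are fixed. Let $a$ denote the values on all edges of $\Gamma$. Under $\mu(\cdot\mid M)$, the pair $(a,\xi)$ is uniform on the finite abelian group

$$\mathcal S_M=\{(a,\xi):\ \xi\text{ vanishes outside }M\text{, and (3) holds at every station}\}.$$

Fix $\vec H$ and a topological order $\prec$ of it, and abbreviate $\mathbf{pa}_{\vec H}$ to $\mathbf{pa}$. Let $\tau$ be the second walk in the order $\prec$ whose label shows a mark, or $\infty$ if there is none. This rule has the dependence required in Lemma 4, and condition (i) holds.

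For $W\subseteq R$, let $\Gamma\setminus W$ be the graph on all stations obtained by deleting the edges owned by members of $W$. Paths and components in this graph ignore directions. A walk outside $W$ lies inside a single component of $\Gamma\setminus W$.

Call a pair of walks $e'\prec e$ *hidden* if $e'\notin\mathbf{pa}(e)$ and the two walks lie in the same component of $\Gamma\setminus\mathbf{pa}(e)$. Let $A$ be the event that $M$ is hidden.

*Step 1: condition (ii) holds.* Let $M=\{e',e\}$ be hidden, with $e'\prec e$, so that $\tau=e$. Choose a path from $s(e)$ to $s(e')$ in $\Gamma\setminus\mathbf{pa}(e)$. Sending one unit of flow along it gives edge values $a^*$ with

$$\partial a^*=\mathbf 1_{s(e)}-\mathbf 1_{s(e')}.$$

If $s(e)=s(e')$, take $a^*=0$. Then $(a^*,\mathbf 1_e-\mathbf 1_{e'})$ belongs to $\mathcal S_M$, so translation by it preserves $\mu(\cdot\mid M)$.

This translation adds $1$ to $\xi_e$ and changes no label. It also fixes $X_{\mathbf{pa}(e)}$, because neither marked walk is in $\mathbf{pa}(e)$ and no member of $\mathbf{pa}(e)$ owns an edge of the path. Thus $\xi_e$ is uniform given $M$, $Y_e$ and $X_{\mathbf{pa}(e)}$. Averaging over the hidden pairs whose later member is $e$ proves (ii).

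*Step 2: few pairs are not hidden.* Call a set of stations *small* if its size is at most $m/2$. A graph on $[m]$ has at most one component that is not small. So a pair $e'\prec e$ that is not hidden is of at least one of the following three types.

1. *The walk $e'$ is a parent of $e$.* There are at most $|\vec E(\vec H)|$ such pairs.

2. *The walk $e'$ lies inside a small component of $\Gamma\setminus\mathbf{pa}(e)$.* For each $e$, Lemma 5 leaves at most $2\rho N$ choices of $e'$. There are at most $2\rho N^2$ such pairs.

3. *The walk $e$ lies inside a small component of $\Gamma\setminus\mathbf{pa}(e)$.* For such a walk, let $K_e$ be the station set of its component in $\Gamma\setminus\{u:u\prec e\}$. This graph is a subgraph of $\Gamma\setminus\mathbf{pa}(e)$, so $K_e$ is small. The graphs $\Gamma\setminus\{u:u\prec e\}$ shrink as $e$ advances, so any two of the sets $K_e$ are nested or disjoint. The maximal ones are therefore disjoint small sets, and each walk $e$ of this type lies inside one of them. By Lemma 5 there are at most $2\rho N$ such walks in total, and hence at most $2\rho N^2$ such pairs.

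*Step 3: conclusion.* Put $\gamma=\operatorname{dens}(\vec H)\le1$. Since $n\le2N$ and $m/N=\Delta^{-h}\le\rho$,

$$|\vec E(\vec H)|=\gamma\binom n2\le\gamma\binom N2+mn\le\gamma\binom N2+2\rho N^2.$$

The pair $M$ is uniform, so for $N\ge13$ Step 2 gives

$$\mu(A^c)\le\gamma+\frac{6\rho N^2}{\binom N2}\le\gamma+13\rho\le\gamma+\varepsilon.$$

Lemma 4 now yields (4) and (5). ■

### C.5 Proof of Corollary 8

**Proof.** A DAG of in-degree at most $d$ has $|\vec E(\vec G_R)|\le dn$, and always $|F^\alpha|\le\binom n2$. For large $n$, apply Proposition 2(b) with

$$\gamma'=\gamma-(d+1)n\Big/\binom n2\ \ge 0.$$

It gives a DAG between $\vec G_R$ and $\vec G_R^\alpha$ with density at most $\gamma$ and error at most $(1-\gamma')\log q$. Since $\gamma'\to\gamma$, the upper bound follows.

For every $\varepsilon\in(0,1)$, Theorem 7 gives $\Phi_d(\gamma)\ge(1-\gamma-\varepsilon)\log q$ for all sufficiently large $d$. Restricting the choice of $\vec H$ cannot decrease the minimum error. ■

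## Appendix D. Proofs of Claims in Section 5

### D.1 Proof of Corollary 9

**Proof.** Take the network of Theorem 7 with $\varepsilon/2$ in place of $\varepsilon$. For each station $j$, list the walks $e_1,\dots,e_k$ that visit it. Insert vertices $y_{j,1},\dots,y_{j,k}$ with

$$X_{y_{j,i}}=(X_{e_1},\dots,X_{e_i}).$$

The parents of $y_{j,i}$ are $e_i$ and, if $i>1$, the vertex $y_{j,i-1}$. The vertex $t_j$, or $c$ when $j=m$, now needs only $y_{j,k}$ and, if $j>1$, $t_{j-1}$.

The new network has in-degree two, the same retention rate, and $n'\le(h+2)n$ remaining vertices. Each remaining variable is a tuple of at most $d$ variables of $R$, which we call its *scope*. An original variable has itself as scope. The new conditional distribution is the image of $P^C$ under the injective map $\phi$ that fills in the tuples.

Let $Q'$ factorize according to a DAG $\vec H'$ on the new remaining vertices. We construct a network $Q$ on $R$ by going through a topological order of $\vec H'$. At a vertex $y$, assemble the values of its parents from the variables of $R$ already drawn. Then draw the members of the scope of $y$ that have not appeared before, one at a time, from their joint marginal under the table of $Q'$ at $y$.

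A marginal probability is at least the probability of the full tuple. Hence $Q(x)\ge Q'(\phi(x))$ for every $x$. So $Q'$ has KL error at least that of $Q$, and affinity at most that of $Q$.

At most $d$ variables are drawn at $y$, and each needs at most $d(|\mathbf{pa}_{\vec H'}(y)|+1)$ parents. Thus $Q$ factorizes according to a DAG with at most $d^2(|\vec E(\vec H')|+n')$ edges. Put

$$\delta=\frac{\varepsilon}{8d^2(h+2)^2}.$$

If $\operatorname{dens}(\vec H')\le\delta$ and $n$ is large, this DAG has density at most $\varepsilon/2$. The bounds (4) and (5) complete the proof. ■

### D.2 Proof of Corollary 10

**Proof.** For (a), the conditional distribution is continuous in the tables wherever the retention rate is positive. By (2), so is $\operatorname{err}(P^C,\vec H)$ for each of the finitely many DAGs $\vec H$. Also, uniformly in $Q$,

$$|\operatorname{aff}(\mu,Q)-\operatorname{aff}(\mu',Q)|\le\big\|\sqrt\mu-\sqrt{\mu'}\big\|_2.$$

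Hence both bounds hold with $2\varepsilon$ on a neighbourhood in the parameter space. Every such neighbourhood has positive Lebesgue measure, and almost every choice of tables is strictly positive and faithful (Meek, 1995).

For (b), let $Q=\sum_{i=1}^Kw_iQ_i$. Subadditivity of the square root gives

$$\operatorname{aff}(P^C,Q)\le\sum_i\sqrt{w_i}\,\operatorname{aff}(P^C,Q_i).$$

Now apply (5) and the inequality $\sum_i\sqrt{w_i}\le\sqrt K$. ■
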